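# A Short Analysis of Incremental Facility Location and k-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental clustering algorithm places each demand in a cluster on arrival, and may later merge clusters but never split them. Fotakis proved that in this model Facility Location has a constant performance ratio, and so does k-Median if O(k) medians are allowed. We give a short, self-contained proof. For Facility Location we analyze Fotakis's own algorithm over its whole range of parameters. We show that no small ball contains many expensive demands, and that any assignment with this property and few facilities is cheap. The second statement is a static count, and it replaces the coalitions and the potential function of the original proof.

## 1 Introduction

Incremental clustering, introduced by Charikar et al. [2], models applications in which data arrive over time and points that have been grouped together must stay together. Demands arrive one by one in a metric space. Each joins an existing cluster or starts a new one, whose facility (or median) is fixed at that moment. At any time one cluster may be *merged* into another, whose facility then serves both. A demand pays its distance to the facility of its current cluster.

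In *Incremental Facility Location*, each open facility costs $f>0$, and the objective is the facility cost plus the assignment cost. In *Incremental k-Median*, only the assignment cost counts and the number of clusters is limited. An algorithm has *performance ratio* $c$ if, after every demand, its cost is at most $c$ times the offline optimum for the demands seen so far. The optimum may use any points of the space.

**Previous Work.** Without merges, Facility Location becomes the online problem of Meyerson [13], whose competitive ratio is $\Theta(\log n/\log\log n)$ [6]. For Incremental k-Median, Charikar and Panigrahy [4] proved a deterministic lower bound of $\Omega(k)$ with $k$ clusters, and asked whether $O(k)$ clusters permit a constant ratio.

Fotakis [7] answered this through his main theorem, which gives a constant ratio for a Facility Location algorithm called IFL. His proof decomposes the optimal centers into a hierarchy of coalitions. It follows each coalition through non-isolated, isolated and broken states, sorts the demands into outer, good inner and bad inner ones, and combines the cases with a potential function. We know of no other proof.

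**Related Work.** Constant ratios are also known for maintaining a good set of facilities with little memory [8] or little recourse [1]. Those guarantees do not require clusters to stay together. Moseley et al. [14] study k-Median with exactly $k$ irrevocable cluster labels. Given a bound on the optimum, they obtain a ratio exponential in $k$.

**Contribution.** We prove the main theorem of [7] in four lemmas, without using any earlier result. The new step is to classify demands by what they pay *at the end*, and to count the classes using nets built on the optimal centers *together with the algorithm's final facilities* (Lemma 4). As a result, we never have to show that a merge lowers the assignment cost. The same count handles a smaller algorithm in a few lines (Proposition 1). Section 3 derives the deterministic k-Median theorem of [7] with the same time and space bounds. We do not revisit its randomized streaming variant.

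Several ingredients are borrowed. Lemmas 1 and 2 condense arguments of [7], and our function $g$ is its configuration distance with a different coefficient. The two cases in Lemma 3 also appear in [7], within the analysis of coalitions. Nested nets are standard [9, 10], and our count resembles the linear size bound for compressed net-trees [10].

**Notation.** The metric space is $(M,d)$, and $n$ is the number of demands. Several demands may share a location. We write $\mathrm{Ball}(p,r)=\{q: d(p,q)\le r\}$ and $d(F,p)=\min_{w\in F}d(w,p)$, with $d(\emptyset,p)=\infty$. *Step $u$* is the processing of demand $u$.

## 2 Incremental Facility Location

The algorithm IFL (Fig. 1) has parameters $x,\beta,\psi$. It keeps a set $F$ of open facilities and a set $L$ of unsatisfied demands, both initially empty. Each facility $w$ has a merge radius $m(w)$ and a set $\mathrm{Init}(w)$ of the demands assigned to it on arrival.

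> On the arrival of $u$:
>
> 1. Add $u$ to $L$. Let $r_u=d(F,u)/x$ and $B_u=L\cap \mathrm{Ball}(u,r_u)$.
> 2. If $\sum_{v\in B_u}d(F,v)\ge\beta f$, then:
>    - open a facility $w'$ at $u$, with $r_{w'}=r_u$, $B_{w'}=B_u$ and $\mathrm{Init}(w')=\emptyset$;
>    - remove $B_u$ from $L$;
>    - merge into $w'$ every other open facility $w$ with $d(w,w')\le m(w)$.
> 3. Assign $u$ to a nearest open facility $w$, add $u$ to $\mathrm{Init}(w)$, and set
> $$m(w)=\min\Big\{3r_w,\ \sup\{r\ge 0:\ r\cdot|\mathrm{Init}(w)\cap\mathrm{Ball}(w,r/\psi)|\le\beta f\}\Big\}.$$

**Fig. 1.** The algorithm IFL of [7]. We write a supremum because the maximum used there need not be attained.

**Theorem 1** (Fotakis [7]). *Let $x\ge18$, $\beta\ge\frac{4(x+1)}{x-8}$ and $\max\{\frac{6\beta}{2\beta-3},4\}\le\psi\le5$. Then the performance ratio of* IFL *is bounded by a constant depending only on $x$ and $\beta$.*

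**Preliminaries.** Stop the algorithm after any step. Let $D_u$ be the assignment cost of $u$ at that time, and let $\mathrm{Fac}=f|F|$ and $\mathrm{Asg}=\sum_u D_u$.

We compare with an arbitrary solution $F^*$, whose points we call *centers*. Add centers to it as long as this lowers its total cost. The process ends because each center costs $f$, so we may assume that no further addition helps. Put $d^*(p)=d(F^*,p)$, $\mathrm{Fac}^*=f|F^*|$ and $\mathrm{Asg}^*=\sum_u d^*(u)$. If $\mathrm{Ball}(p,r)$ contains $N\ge1$ demands, a new center at $p$ would save at least $d^*(p)-2r$ for each of them. Hence
$$d^*(p)\le 2r+f/N. \tag{1}$$

The radius $m(w)$ never increases. It is finite, because $\mathrm{Init}(w)$ contains the demand that opened $w$. If $w'$ opens while $w$ is open, then $xr_{w'}\le d(w,w')$, so at all times
$$m(w')\le 3r_{w'}\le d(w,w')/6. \tag{2}$$

**Facility Cost.** Facilities far from $F^*$ are paid for by $\mathrm{Asg}^*$. Of the others, at most one per center survives.

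**Lemma 1.** $\mathrm{Fac}\le\mathrm{Fac}^*+\frac{x+1}{\beta}\mathrm{Asg}^*$.

*Proof.* Just before $w$ opens, every $v\in B_w$ has $d(F,v)\le(x+1)r_w$. The opening rule and (1) therefore give
$$|B_w|\,r_w\ge\frac{\beta f}{x+1}\qquad\text{and}\qquad d^*(w)\le 2r_w+\frac{x+1}{\beta}r_w\le\frac{x r_w}{4}. \tag{3}$$
(For the first facility $r_w=\infty$, and both statements are trivial.)

Call $w$ *far* if $d^*(w)>2r_w$, and *near* otherwise. If $w$ is far, each $v\in B_w$ has $d^*(v)>r_w$, so $B_w$ contributes at least $\beta f/(x+1)$ to $\mathrm{Asg}^*$. The sets $B_w$ are disjoint, so the far facilities cost at most $\frac{x+1}{\beta}\mathrm{Asg}^*$.

Let $w$ be near, and put $r=\frac32d^*(w)\le3r_w$. By (1), the number $N$ of demands in $\mathrm{Ball}(w,r/\psi)$ satisfies $f/N\ge(\frac23-\frac2\psi)r\ge r/\beta$. Thus $rN\le\beta f$, and $m(w)\ge\frac32d^*(w)$ at all times. Suppose that a facility $w'$ with the same nearest center opens while $w$ is open. By (3),
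$$d(w,w')\le d^*(w)+d^*(w')\le d^*(w)+d(w,w')/4.$$
So $d(w,w')\le\frac43d^*(w)\le m(w)$, and $w$ is merged into $w'$. Hence at most $|F^*|$ near facilities are open. ∎

**Assignment Cost.** Call an assignment *$(\lambda,K)$-sparse* if, for every point $p$ and every $r>0$,
$$\big|\{\text{demands } u\in\mathrm{Ball}(p,r/\lambda):\ D_u>r\}\big|\le Kf/r .$$
We show that the assignment of IFL is sparse, and then that sparse assignments are cheap. After each step, define
$$g(p,w)=d(p,w)+2m(w),\qquad g(p)=\min_{w\in F}g(p,w).$$
Clearly $d(F,p)\le g(p)<\infty$ and $|g(p)-g(q)|\le d(p,q)$.

**Lemma 2.** *For every $p$, the value $g(p)$ never increases. For every demand $u$, $D_u\le5g(u)$, where $g$ is evaluated after step $u$.*

*Proof.* While $w$ is open, $g(p,w)$ does not increase. If $w$ is merged into $w'$, then $d(w,w')\le m(w)$, and (2) gives
$$g(p,w')\le d(p,w)+\tfrac43d(w,w')\le g(p,w).$$
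This proves the first claim. Following the merges of $u$'s cluster, it also shows that $D_u\le g(u,w)$, where $w$ is the first facility of $u$ and $g$ is evaluated after step $u$.

Let $w'$ attain $g(u)$ at that time. If $w'=w$, we are done. Otherwise $m(w)\le d(w,w')$. This follows from (2) if $w$ is the younger of the two, and from the fact that $w$ was not merged into $w'$ if it is the older. Since $d(u,w)\le d(u,w')$, we get $m(w)\le2d(u,w')$ and $g(u,w)\le5d(u,w')\le5g(u)$. ∎

**Lemma 3.** *The assignment of* IFL *is $(240x,\,276\beta)$-sparse.*

*Proof.* Fix a point $p$ and a number $G>0$, and let $\delta=G/(40x)\le G/720$. By Lemma 2, the steps after which $G\le g(p)<2G$ are consecutive. Call them the *window*. Let $U(G)$ be the set of demands in $\mathrm{Ball}(p,\delta)$ whose steps lie in the window. We claim that
$$|U(G)|\le23\beta f/G. \tag{4}$$

Call a facility *local* if it is within $G/4$ of $p$. Suppose a local facility $w'$ opens while some $w$ with $d(p,w)<2G$ is open. By (2), from that step on,
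$$g(p)\le d(p,w')+\tfrac13d(w,w')\le\tfrac43d(p,w')+\tfrac13d(p,w)<G.$$
Consequently, no local facility opens in a step of the window other than the first. Also, at most one local facility is open after that first step, since otherwise the inequality would apply to the younger of two. Call this facility $w_0$, if it exists.

Let $U_1$ consist of those $u\in U(G)$ for which $d(F,p)\le G/16$ after step $u$, and let $U_2=U(G)\setminus U_1$.

*The merge radius bounds $U_1$.* After the step of any $u\in U_1$, the facility $w_0$ is open and $d(p,w_0)\le G/16$. So $d(u,w_0)\le G/15$, while every other open facility is farther than $G/4-\delta$ from $u$. Thus $u$ joins $\mathrm{Init}(w_0)$. After the last such step, $g(p,w_0)\ge G$ gives $m(w_0)>G/3$. Since $\psi\le5$, we have $U_1\subseteq\mathrm{Ball}(w_0,(G/3)/\psi)$. The definition of $m(w_0)$ now gives $|U_1|\cdot G/3\le\beta f$.

*The opening rule bounds $U_2$.* A demand $v\in U_2$ opens no facility, because $\delta<G/16$. It also stays in $L$ for the rest of the window. Indeed, a facility $w'$ that removed it during the window would satisfy
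$$18\,d(v,w')\le xr_{w'}\le d(v,w')+\delta+2G.$$
Then $d(v,w')<G/8$, so $w'$ would be local, which we have excluded. Now let $u$ be the last demand of $U_2$. In step $u$, every $v\in U_2$ has $d(F,v)>G/16-\delta>G/20$. In particular $r_u>2\delta$, so $U_2\subseteq B_u$. As $u$ opens no facility, $|U_2|\cdot G/20<\beta f$. This proves (4).

Finally, given $r>0$, put $G_0=r/6$. Suppose $D_u>r$ and $d(u,p)\le r/(240x)=G_0/(40x)$. By Lemma 2, after step $u$ we have $g(p)\ge D_u/5-d(u,p)>G_0$. Hence $u\in U(2^jG_0)$ for some $j\ge0$. Summing (4) over $j$, there are at most $46\beta f/G_0=276\beta f/r$ such demands. ∎

The last lemma involves neither the algorithm nor the order of arrival.

**Lemma 4.** *Let $\lambda\ge2$ and $h=\lceil\log_2\lambda\rceil+1$. Every $(\lambda,K)$-sparse assignment to a set $F$ of facilities satisfies*
$$\mathrm{Asg}\le2^{h+1}\mathrm{Asg}^*+4(h+3)K\,(\mathrm{Fac}+\mathrm{Fac}^*).$$

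*Proof.* Let $S=F\cup F^*$. We choose nested sets $N_i\subseteq S$ for $i\in\mathbb Z$. When $2^i$ is at least the diameter of $S$, let $N_i$ consist of one fixed point. Going downwards, extend $N_{i+1}$ to a maximal set $N_i\subseteq S$ whose pairwise distances exceed $2^i$. Then every point of $S$ is within $2^i$ of $N_i$.

Call a pair $(i,a)$ with $a\in N_i$ *crowded* if some $b\in N_i$ has $0<d(a,b)\le2^{i+h+2}$. If $a\in N_{i+h+3}$, its witness $b$ is not in $N_{i+h+3}$, and no two points of $N_{i+h+3}$ share a witness. So level $i$ has at most $2|N_i\setminus N_{i+h+3}|$ crowded pairs. A point lies in $N_i\setminus N_{i+h+3}$ for at most $h+3$ values of $i$. Hence there are at most $2(h+3)|S|$ crowded pairs in all.

The demands with $D_u\le2^{h+1}d^*(u)$ cost at most $2^{h+1}\mathrm{Asg}^*$. For any other demand $u$, choose $i$ with
$$2^{i+h}<D_u\le2^{i+h+1}.$$
Then $d^*(u)<2^i$, so some $a\in N_i$ is within $2^{i+1}$ of $u$. Some $b\in N_i$ is within $2^i$ of the facility serving $u$. Therefore $|d(a,b)-D_u|\le3\cdot2^i$, and $(i,a)$ is crowded because $h\ge2$. Charge $D_u$ to $(i,a)$.

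The demands charged to $(i,a)$ lie within $2^{i+1}\le2^{i+h}/\lambda$ of $a$, and each pays more than $2^{i+h}$. By sparsity there are at most $Kf/2^{i+h}$ of them. Each pays at most $2^{i+h+1}$, so the pair is charged at most $2Kf$. Since $f|S|\le\mathrm{Fac}+\mathrm{Fac}^*$, the lemma follows. ∎

*Proof of Theorem 1.* Lemma 1 bounds $\mathrm{Fac}$ by a constant times $\mathrm{Fac}^*+\mathrm{Asg}^*$. Lemmas 3 and 4 then do the same for $\mathrm{Asg}$. ∎

We have not optimized the constants. For $x=18$ and $\beta=7.6$, our ratio is below $4\cdot10^5$. The bound worked out in detail in [7] exceeds $10^{10}$, and the refinement sketched there is about $3\cdot10^4$.

**A Smaller Algorithm.** If any algorithm with a constant ratio will do, Lemmas 1–3 can be skipped. When $u$ arrives, let $R_u$ be the least $R>0$ such that $\mathrm{Ball}(u,R)$ contains at least $f/R$ of the demands seen so far, including $u$. A facility opened at $u$ keeps the radius $R_u$. Say that $u$ *meets* a facility $w$ if $d(u,w)\le3(R_u+R_w)$.

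> If $u$ meets an open facility $w$ with $R_w\le2R_u$, assign $u$ to $w$. Otherwise open a facility at $u$, assign $u$ to it, and merge into it all the other open facilities that $u$ meets.

The radii are a variant of those of Mettu and Plaxton [12]. Keeping disjoint balls and letting small ones evict large ones is also the rounding strategy of Buchbinder et al. [1].

**Proposition 1.** *This algorithm has performance ratio at most $2161$.*

*Proof.* The balls $\mathrm{Ball}(w,3R_w)$, $w\in F$, are disjoint by construction, and each contains a center by (1). So $\mathrm{Fac}\le\mathrm{Fac}^*$.

A demand $u$ starts at a facility $w$ with $R_w\le2R_u$ and $d(u,w)\le9R_u$. Whenever some $w$ is merged into $w'$, we have $R_w>2R_{w'}$, and hence $d(w,w')\le3(R_w+R_{w'})\le9(R_w-R_{w'})$. These bounds telescope, so $D_u\le27R_u$.

Suppose $N$ demands in $\mathrm{Ball}(p,r/54)$ pay more than $r$, and let $u$ be the last of them. All $N$ lie within $r/27<R_u$ of $u$, so $N<27f/r$. The assignment is therefore $(54,27)$-sparse. Lemma 4 with $h=7$ gives $\mathrm{Asg}\le256\,\mathrm{Asg}^*+2160\,\mathrm{Fac}^*$. ∎

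## 3 Incremental k-Median

As in [3, 7], we run a Facility Location algorithm in phases and compress the clusters between phases. We compress greedily, in the spirit of reverse greedy [5] and of Lang's nearest-neighbor compression [11], so no offline approximation algorithm is needed.

Let $c$ be an integer upper bound on the ratio in Theorem 1. Let $\mathrm{OPT}$ be the optimal $k$-Median cost of the demands seen so far, which never decreases. The *price* of merging a cluster $C$ with median $z$ into a cluster with median $z'$ is $|C|\,d(z,z')$. It bounds the resulting increase in cost. To *compress* a clustering, repeat a merge of least price until at most $2k$ clusters remain.

**Lemma 5.** *Compressing at most $(2c+2)k+1$ clusters of total cost $A$ gives cost at most $(2c+1)^2(A+\mathrm{OPT})$.*

*Proof.* Suppose there are $s>2k$ clusters $C_j$ with medians $z_j$, and let $Z$ be an optimal set of $k$ medians. The triangle inequality gives $\sum_j|C_j|\,d(Z,z_j)\le A+\mathrm{OPT}$.

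Group the $z_j$ by their nearest point of $Z$, and in each group choose as leader a member closest to that point. There are at least $s-k$ non-leaders. Each can be merged into its leader at price at most $2|C_j|\,d(Z,z_j)$. So the cheapest merge multiplies $A+\mathrm{OPT}$ by at most $1+2/(s-k)$. Over the whole compression, the factor is at most
$$\prod_{j=k+1}^{s-k}\frac{j+2}{j}=\frac{(s-k+1)(s-k+2)}{(k+1)(k+2)}\le(2c+1)^2.\qquad∎$$

The algorithm is as follows.

- Phase 0 keeps one cluster per distinct location. It ends with the demand that brings the number of locations to $2k+1$.
- The demand that ends a phase gets a singleton cluster. We then compress all clusters and let $\Lambda$ be the resulting cost. There are more than $2k$ locations, so $\Lambda>0$.
- The next phase leaves these clusters alone and runs a fresh copy of IFL, with $f=\Lambda/k$, on the new demands. It ends with the first demand whose step would raise that copy's total cost above $2c\Lambda$. This last step is only simulated.

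**Theorem 2** (cf. [7, Theorem 2]). *This deterministic algorithm keeps $O(k)$ medians and has a constant performance ratio. It needs no knowledge of $n$, and uses $O(n^2k)$ time and $O(n)$ space.*

*Proof.* Phase 0 has cost zero. In a later phase, IFL has at most $2c\Lambda/f=2ck$ facilities. So there are at most $(2c+2)k+1$ clusters, of total cost at most $(2c+1)\Lambda$.

When such a phase ends, Theorem 1 applied to its demands gives $2c\Lambda<c(kf+\mathrm{OPT})$, that is, $\Lambda<\mathrm{OPT}$. Thus every compression starts from cost at most $(2c+1)\mathrm{OPT}$. By Lemma 5, the next value of $\Lambda$ is at most $(2c+2)^3\,\mathrm{OPT}$. Hence the cost never exceeds $(2c+2)^4\,\mathrm{OPT}$.

With each $\mathrm{Init}(w)$ kept sorted by distance from $w$, a step of IFL and the evaluation of its cost take $O(nk)$ time. A compression takes $O(k^3+nk)$ time. If a completed run of IFL has $t$ demands, comparison with opening a facility at each of them gives $2ckf<ctf$, so $t>2k$. A completed phase 0 also has more than $2k$ demands. There are therefore at most $n/(2k)$ compressions, and none unless $k<n$. The total time is $O(n^2k)$. We store $O(1)$ items per demand and per cluster. ∎

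## 4 Open Problems

The best performance ratio for Incremental Facility Location remains unknown, and the bound in Proposition 1 is unlikely to be close to it. It would also be interesting to extend Lemma 4 to non-uniform facility costs, where the charge to a crowded pair would have to depend on its location and scale.
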